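# Perishable Online Inventory Control with Convex-Ordered Demand Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online contextual newsvendor when all that is known about the mean-zero demand noise is that it becomes more variable, in convex order, as a $p$-dimensional feature increases. No continuity in the feature is assumed, and the optimal safety stock need not be monotone. Under the usual density conditions, we show that the minimax regret is $\widetilde\Theta(T^{\frac{2p-1}{2p+1}})$, which is $T^{1/3}$ for a scalar feature. Given forecasts of the mean, an efficient multiscale policy attains this rate from censored sales. The two standard approaches cannot. Every feature-weighted sample average approximation, and every policy driven by stockout indicators, has regret $\Omega(T^{\frac{p}{p+1}})$. Without a lower bound on the density, the minimax regret is $\Theta(T^{\frac{p+1}{p+2}})$. All of these statements also hold for noise laws that are Wasserstein-Lipschitz in the feature. As a by-product, we improve the known rate for distributional regression under second-order stochastic dominance from $n^{-1/6}$ to the optimal $n^{-1/3}$, up to logarithms.

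## 1 Introduction

A seller of perishable goods who can forecast mean demand must still choose a safety stock, and the right choice depends on the law of the forecast error. The paper *Perishable Online Inventory Control with Context-Aware Demand Distributions* (henceforth POIC) writes demand as $D_t=f_*(x_t)+\epsilon_t$ and lets the law of the mean-zero noise depend on a feature $z_t\in\mathbb R^p$. When the noise CDF is Lipschitz in the feature, its kernel method learns the safety stock at a cost of $\widetilde O(T^{\frac{p+1}{p+2}})$.

What a seller knows about the noise, however, is often just a direction: more foot traffic, or a deeper promotion, makes demand more variable. Distinct mean-zero laws are never comparable in the usual stochastic order. The natural way to express this knowledge is the *convex order*, under which raising the feature produces a mean-preserving spread. What does it cost to learn the safety stock from this knowledge alone?

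The difficulty is that a spread raises the optimal cost but can move the optimal stock either way. Even with a scalar feature and densities bounded above and below, the optimal stock can oscillate $N$ times with amplitude of order $N^{-1/2}$. This is the roughness of a Hölder-$\frac12$ function, and it suggests regret $\sqrt T$. The standard methods do pay this much, but the minimax regret is smaller. Up to logarithms, the rates are as follows.

| Feedback | Curvature (Assumption 3) | Minimax regret | $p=1$ |
|---|---|---|---|
| demand or sales | yes | $T^{\frac{2p-1}{2p+1}}$ | $T^{1/3}$ |
| stockout indicator | yes | $T^{\frac{p}{p+1}}$ | $T^{1/2}$ |
| any of the three | no | $T^{\frac{p+1}{p+2}}$ | $T^{2/3}$ |

We make three contributions.

- We give a policy with regret $\widetilde O(\alpha+T^{\frac{2p-1}{2p+1}})$, where $\alpha$ is the cumulative squared error of the mean forecasts. It splits the CDF into pieces of different widths and smooths each piece over its own range of features.
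- We prove matching bounds for every row of the table. We also show that reweighting past residuals by their features, as in POIC, is polynomially suboptimal in the first row.
- We derive optimal rates, up to logarithms, for offline estimation under second-order stochastic dominance.

### 1.1 Literature Review

The effect of demand variability on a newsvendor who knows the distribution is a classical subject (Gerchak & Mossman, 1992; Ridder et al., 1998). For unknown distributions, two methods dominate. One is weighted sample average approximation (SAA), used by Ban & Rudin (2019), Bertsimas & Kallus (2020) and POIC. The other is gradient descent on stockout indicators (Huh & Rusmevichientong, 2009; Ding et al., 2024). For continuous demand without features, these indicators already give the optimal logarithmic regret (see also Besbes & Muharremoglu, 2013). In our model, sales are polynomially more informative than stockouts.

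In statistics, cube-root rates are known for distributional regression under first-order dominance (Mösching & Dümbgen, 2020; Madrid Padilla et al., 2025). The closest work to ours is Henzi (2023), which treats second-order dominance with a scalar covariate. It obtains the uniform rate $n^{-1/6}$, up to logarithms, for a tuning-free estimator under additional Lipschitz conditions. For Wasserstein-Lipschitz conditional laws, Dombry et al. (2023) show that local averaging attains minimax rates under Wasserstein loss. Our results show that it fails to do so for quantiles under density bounds.

Several tools are borrowed. Scale-by-scale expansion in the response is used for smooth conditional laws by Tang & Yang (2025). Our forecaster combines specialists (Freund et al., 1997) with the Prod update (Cesa-Bianchi et al., 2007). The analysis uses adaptive partitions in the manner of Birman & Solomyak (1967), and a decomposition into chains that is familiar from isotonic regression.

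**Notations** We write $z\le z'$ for the coordinatewise order. A cube $B$ has volume $|B|$, lowest corner $B^-$ and highest corner $B^+$. The $\sigma$-field $\mathcal F_t$ contains everything determined before $D_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Throughout, $T\ge2$. The constant $C$ may change between lines. It and all implied constants depend only on the parameters $p,\rho,K,L,\bar f,\mu$ introduced below.

## 2 Problem Setup

In period $t$ the decision-maker (DM) sees a context $x_t$ and a feature $z_t\in[0,1]^p$, and orders $c_t\in[0,1]$. Demand is $D_t=f_*(x_t)+\epsilon_t\in[0,1]$. Given $\mathcal F_t$, the noise has mean zero and CDF $Q(\cdot;z_t)$, where every $Q(\cdot;z)$ is supported in $[-1,1]$. We normalize the underage cost to $\rho\in(0,1)$ and the overage cost to $1-\rho$, and set

$$\ell_t(c)=\mathbb E_t\big[(1-\rho)(c-D_t)^++\rho(D_t-c)^+\big],\qquad \mathsf{Reg}=\mathbb E\sum_{t=1}^T\big(\ell_t(c_t)-\min_c\ell_t(c)\big).$$

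The feedback is the *demand* $D_t$, the *sales* $\min\{D_t,c_t\}$, or the *stockout indicator* $\mathbb 1[D_t>c_t]$. Let $U(y;z)=\int_{-\infty}^yQ(u;z)\,du$.

**Assumption 1** (Ordered risk). *There is $\kappa:[0,1]^p\to[0,K]$ such that $U(y;z)+\kappa(z)$ is nondecreasing in $z$ for every $y$.*

With $\kappa=0$ this is exactly the convex order. Examples are scale families with nondecreasing scale, and sums of independent centered purchases over a growing number of customers. The slack $\kappa$ covers smooth models as well. If the noise law is $L_0$-Lipschitz from $\|\cdot\|_1$ to the Wasserstein distance $W_1$, take $\kappa(z)=L_0\sum_iz_i$. This includes the Lipschitz CDFs of POIC.

**Assumption 2** (Bounded densities). *Each $Q(\cdot;z)$ is $L$-Lipschitz, with $L\ge1$. Each $z_t$ has marginal density at most $\bar f$.*

Let $q(z)\in[-1,1]$ satisfy $Q(q(z);z)=\rho$. Then $c_t^*=f_*(x_t)+q(z_t)$ is an optimal order.

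**Assumption 3** (Curvature). *There is $\mu>0$ such that $|Q(q(z)+u;z)-\rho|\ge\mu|u|$ for all $z$ and $|u|\le2$.*

This holds whenever the density is bounded below on a fixed-length neighborhood of the quantile. Define

$$\Lambda(y;z)=U(y;z)-\rho y+\kappa(z),\qquad v(z)=\min_y\Lambda(y;z)=\Lambda(q(z);z).$$

Both functions are nondecreasing in $z$. Also $-1\le v(z)\le\Lambda(0;z)\le K+1$, so the range of $v$ has length at most $V=K+2$. Since $\partial_y\Lambda=Q-\rho$,

$$\ell_t(c)-\ell_t(c_t^*)=\Lambda(c-f_*(x_t);z_t)-v(z_t),\qquad \Lambda(y;z)-v(z)\le\tfrac L2(y-q(z))^2. \tag{1}$$

For $z\le z'$ we have $v(z')\ge\Lambda(q(z');z)$. Under Assumption 3 this gives

$$(q(z')-q(z))^2\le\tfrac2\mu\,(v(z')-v(z)). \tag{2}$$

## 3 An Algorithm with Matching Upper Bound

Inequality (2) controls only the quadratic variation of the optimal stock. To do better, we split the CDF into tents of geometrically decreasing width.

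The intuition for $p=1$ is as follows. The mean of a tent of width $w$ has total variation $O(1/w)$ in the feature, but the tent has variance only $O(w)$. The risk of bounded-variation regression depends on the product of these two quantities, so every width can be learned at the cube-root rate. The main obstacle is that the relevant tents move with $q(z)$. Lemma 3.2 deals with this.

### 3.1 Demand Mean Estimation Oracle

Following POIC, we treat the mean forecast as a black box.

**Assumption 4** (Mean oracle). *Before ordering, the DM receives $\widehat D_t\in[0,1]$. The errors $\xi_t=|\widehat D_t-f_*(x_t)|$ satisfy $\mathbb E\sum_t\xi_t^2\le\alpha$.*

For example, suppose that $f_*(x)=\theta_*^\top x$, that $\theta_*$ and $x_t$ lie in the unit ball of $\mathbb R^d$, and that demand is observed. The clipped forecaster of Vovk (2001) and Azoury & Warmuth (2001) has square-loss regret at most $1+d\log(1+T/d)$ against $\theta_*$. Taking expectations shows that this is a valid $\alpha$. Below, the feedback type refers to what the policy uses in addition to $\widehat D_t$.

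### 3.2 Algorithm

**Tents.** Let $J=\lceil(\log_2T)/(2p+1)\rceil$ and $w_j=2^{-j}$ for $0\le j\le J$. Write $\lfloor y\rfloor_j$ for the largest multiple of $w_j$ that is at most $y$. For $k\in w_j\mathbb Z$, define ramps and tents by

$$r_{j,k}(u)=\min\{1,(k-u)^+/w_j\},\qquad \psi_{0,k}=r_{0,k},\qquad \psi_{j,k}=r_{j,k}-r_{j-1,\lfloor k\rfloor_{j-1}}\quad(j\ge1).$$

The tent $\psi_{j,k}$ takes values in $[0,1]$ and vanishes on $[k,\infty)$. For $j\ge1$ it is supported in $[k-3w_j,k]$. By telescoping,

$$\mathbb 1[u\le y-2w_J]\le\sum_{j=0}^J\psi_{j,\lfloor y\rfloor_j}(u)\le\mathbb 1[u\le y]. \tag{3}$$

Moreover,

$$\int r_{j,k}\,dQ(\cdot;z)=\frac{U(k;z)-U(k-w_j;z)}{w_j}. \tag{4}$$

Let $m_{j,k}(z)=\int\psi_{j,k}\,dQ(\cdot;z)$ and $\widetilde m_{t,j,k}=\mathbb E_t\,\psi_{j,k}(D_t-\widehat D_t)$. Both lie in $[0,\beta_j]$, where $\beta_j=\min\{1,3Lw_j\}$. The right side of (4) is an average of values of an $L$-Lipschitz CDF, so

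$$|\widetilde m_{t,j,k}-m_{j,k}(z_t)|\le2L\xi_t. \tag{5}$$

**Forecasters.** Let $\mathcal D$ be the set of dyadic subcubes of $[0,1]^p$ with volume at least $2^{-p}/T$. Each tent $(j,k)$ keeps its own weights $W(B,a)$, initially 1, for $B\in\mathcal D$ and $a\in w_J\mathbb Z\cap[0,\beta_j]$. Its forecast $\widehat m_{t,j,k}$ is the weighted average of $a$ over the pairs with $z_t\in B$. To *update* the tent with an outcome $Y\in[0,1]$, multiply the weight of each such pair by

$$1+\frac{(a-\widehat m_{t,j,k})(Y-\widehat m_{t,j,k})}{4\beta_j}. \tag{6}$$

> **Algorithm 1: Multiscale inventory control.** For $t=1,\dots,T$:
>
> 1. Observe $z_t$ and $\widehat D_t$.
> 2. On the grid $w_J\mathbb Z\cap[0,1]$, define $\widehat G_t(0)=0$, $\widehat G_t(1)=1$, and otherwise $\widehat G_t(c)=\sum_{j=0}^J\widehat m_{t,j,\lfloor c-\widehat D_t\rfloor_j}$.
> 3. By bisection, find a grid point $c_t$ with $\widehat G_t(c_t-w_J)<\rho\le\widehat G_t(c_t)$. Order $c_t$ and observe the sales $S_t$.
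> 4. Call the tents $(j,\lfloor c-\widehat D_t\rfloor_j)$ with $0\le j\le J$ and $c\in\{c_t-w_J,c_t\}$ *active*. Update each active tent $(j,k)$ once, with $Y=\psi_{j,k}(S_t-\widehat D_t)$.

Bisection does not require $\widehat G_t$ to be monotone. Active tents vanish on $[c_t-\widehat D_t,\infty)$, so $Y=\psi_{j,k}(D_t-\widehat D_t)$ despite censoring. The algorithm does not use $K$, $\mu$, $\bar f$ or $\alpha$. With lazy initialization it takes $\widetilde O(T^{1/(2p+1)})$ operations per period.

### 3.3 Multiscale Regression under Convex Order

The three lemmas below hold under Assumptions 1–3 and are proved in Appendix B. The first shows that a narrow tent is cheap to learn on any one cube.

**Lemma 3.1.** *Fix a tent $(j,k)$ and one of its pairs $(B,a)$. Let $\mathcal T$ be the set of periods in which the tent is active and $z_t\in B$. Then*

$$\mathbb E\sum_{t\in\mathcal T}(\widehat m_{t,j,k}-\widetilde m_{t,j,k})^2\le\mathbb E\sum_{t\in\mathcal T}(a-\widetilde m_{t,j,k})^2+Cw_j\log T.$$

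Set $A=2+24L/\mu$ and $R=A+3+\sqrt{2/\mu}$. A tent $(j,k)$ is *near* $z$ if $|k-q(z)|\le Aw_j$. For $z\le z'$, let

$$\Gamma_w(z,z')=v(z')-v(z)+\sum_{y\in w\mathbb Z:\ |y-q(z')|\le Rw}\big(\Lambda(y;z')-\Lambda(y;z)\big).$$

As the feature increases, the optimal stock may visit order $1/w$ grid points, and $\Lambda$ may rise by a constant at each of them. The next lemma shows that the total rise *while the optimal stock is close by* is bounded independently of $w$.

**Lemma 3.2.** *For every $w\in(0,1]$ and every chain $z^0\le\dots\le z^n$, we have $\sum_{i=1}^n\Gamma_w(z^{i-1},z^i)\le C$.*

This yields a separate partition of the feature space for each width. Let $\gamma_j(B)=\min\{1,\Gamma_{w_j}(B^-,B^+)/w_j^2\}$.

**Lemma 3.3.** *Fix $0\le j\le J$.*

*(a) If $\gamma_j(B)<1$, then at most $2R$ tents of level $j$ are near some point of $B$. Each of them satisfies $|m_{j,k}(z)-m_{j,k}(B^+)|\le2w_j\gamma_j(B)$ for all $z\in B$.*

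*(b) There is a deterministic partition $\mathcal P_j\subset\mathcal D$ of $[0,1]^p$ such that $T|B|w_j\gamma_j(B)^2\le1$ for all $B\in\mathcal P_j$, and $w_j|\mathcal P_j|\le CT^{\frac{2p-1}{2p+1}}\log T$.*

### 3.4 Regret Upper Bound Analysis

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies*

$$\mathsf{Reg}\le\frac L2\,\mathbb E\sum_{t=1}^T(c_t-c_t^*)^2\le C\Big(\alpha\log^2T+T^{\frac{2p-1}{2p+1}}\log^4T\Big).$$

*Proof.* The first inequality follows from (1). For the second, write $e_t=|c_t-c_t^*|$ and $G_t(c)=Q(c-f_*(x_t);z_t)$. Let $E_t$ be the sum of $|\widehat m_{t,j,k}-\widetilde m_{t,j,k}|$ over the active tents.

**From forecasts to orders.** For $c\in\{c_t-w_J,c_t\}$,

$$G_t(c)-2Lw_J-E_t\le\widehat G_t(c)\le G_t(c)+E_t.$$

This follows from (3) at interior points, and $\widehat G_t=G_t$ at 0 and 1. The choice of $c_t$ therefore gives $G_t(c_t)\ge\rho-E_t$ and $G_t(c_t)\le G_t(c_t-w_J)+Lw_J\le\rho+3Lw_J+E_t$. By Assumption 3,

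$$\mu e_t\le3Lw_J+E_t. \tag{7}$$

**Tents that are not near.** An active tent satisfies $|k-q(z_t)|\le2w_j+e_t+\xi_t$. If it is not near $z_t$, then $w_j<(e_t+\xi_t)/(A-2)$. Each level has at most two active tents, and each has error at most $3Lw_j$. Summing a geometric series, the tents that are not near contribute at most

$$\frac{12L(e_t+\xi_t)}{A-2}=\frac\mu2(e_t+\xi_t)$$

to $E_t$. Move the term $\mu e_t/2$ to the left side of (7), square, and apply Cauchy–Schwarz. This gives

$$\mathbb E\sum_te_t^2\le C\Big(\alpha+Tw_J^2+(J+1)\sum_{j=0}^J\mathcal E_j\Big), \tag{8}$$

where

$$\mathcal E_j=\mathbb E\sum_t\ \sum_{k:\ (j,k)\text{ active and near }z_t}(\widehat m_{t,j,k}-\widetilde m_{t,j,k})^2.$$

**Near tents.** Split $\mathcal E_j$ according to the cube $B\in\mathcal P_j$ that contains $z_t$. The expected number of visits to $B$ is at most $\bar fT|B|$.

If $\gamma_j(B)=1$, the trivial error bound shows that $B$ contributes at most $18L^2w_j^2\bar fT|B|$. This is at most $Cw_j$ by Lemma 3.3(b).

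If $\gamma_j(B)<1$, apply Lemma 3.1 to each of the at most $2R$ tents in Lemma 3.3(a), with $a=\lfloor m_{j,k}(B^+)\rfloor_J$. By (5), whenever $z_t\in B$,

$$|a-\widetilde m_{t,j,k}|\le w_J+2w_j\gamma_j(B)+2L\xi_t.$$

Since $T|B|w_j^2\gamma_j(B)^2\le w_j$, the cube contributes at most

$$C\Big(w_j\log T+\mathbb E\sum_{t:\,z_t\in B}(w_J^2+\xi_t^2)\Big).$$

Summing over $\mathcal P_j$ and using $Tw_J^2\le T^{\frac{2p-1}{2p+1}}$, we obtain $\mathcal E_j\le C(\alpha+T^{\frac{2p-1}{2p+1}}\log^2T)$. Substituting in (8) completes the proof. $\square$

### 3.5 Stockout Feedback and Flat Losses

For the other two rows of the table, gradient descent on a single partition suffices. Divide $[0,1]^p$ into $N^p$ equal cubes, each storing a safety stock in $[-1,1]$. In period $t$, let $y_t$ be the value stored in the cube of $z_t$, and order the projection of $\widehat D_t+y_t$ onto $[0,1]$. If this is the $n$-th visit to the cube, replace $y_t$ by the projection of $y_t-\eta_ng_t$ onto $[-1,1]$, where $g_t=\mathbb 1[D_t\le c_t]-\rho$.

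**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold.*

*(a) With $N=\lceil T^{1/(p+2)}\rceil$ and $\eta_n=n^{-1/2}$, we have $\mathsf{Reg}\le C(\alpha+T^{\frac{p+1}{p+2}})$.*

*(b) If Assumption 3 also holds, then $N=\lceil T^{1/(p+1)}\rceil$ and $\eta_n=2/(\mu n)$ give $\mathsf{Reg}\le C(\alpha+T^{\frac p{p+1}}\log T)$.*

The proof is in Appendix C.

*Remark 1.* For a linear mean, $p=1$ and $T^{1/3}\ll d\le\sqrt T$, part (a) lies below the bound $\Omega(\sqrt{dT})$ stated in POIC. The instances used there place CDFs that differ by order $\sqrt{d/T}$ at features $1/d$ apart. Their Lipschitz constant is therefore bounded only when $d=O(T^{1/3})$.

## 4 Minimax Regret Lower Bound

A *weighted SAA* policy orders $\widehat D_t$ plus the smallest $\rho$-quantile of a weighted empirical distribution of past residuals. The weights may be any probability vector that depends on $z_1,\dots,z_t$ and on independent randomness. This covers nonnegative kernels with any bandwidth schedule, including the Nadaraya–Watson policy of POIC, as well as nearest neighbors and histograms.

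**Theorem 3** (Lower bound). *Let $f_*\equiv1/2$ be known, and let $x_t=z_t$ be i.i.d. uniform. Consider the noise families that satisfy Assumptions 1 and 2 with $K=0$ and $L=3$, and that are also 1-Lipschitz from $\|\cdot\|_1$ to $W_1$. In (i)–(iii), impose Assumption 3 as well, with $\mu=\min\{\rho,1-\rho\}/2$. The worst-case regret is*

*(i) $\Omega(T^{\frac{2p-1}{2p+1}})$ for every policy, even with demand feedback;*

*(ii) $\Omega(T^{\frac p{p+1}})$ for every policy with stockout feedback;*

*(iii) $\Omega(T^{\frac p{p+1}})$ for every weighted SAA policy with demand feedback;*

*(iv) $\Omega(T^{\frac{p+1}{p+2}})$ without Assumption 3, for every policy, even with demand feedback.*

The proof is in Appendix A. It moves the quantile by order $w$ through a change of the density on an interval of length $2w$. One demand observation carries information of order $w$ about this change, whereas one indicator carries only order $w^2$. Weighted SAA falls on the slow side because whether it orders above a given level depends on past demands only through their indicators at that level.

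## 5 Consequences for Offline Estimation

Let $(Z_i,Y_i)_{i\le n}$ be i.i.d. copies of $(Z,Y)$, with $n\ge2$. In this section $Q(\cdot;z)$ is the conditional CDF of $Y$, and no condition is placed on its mean. Up to reflecting the covariate, Assumption 1 with $\kappa=0$ is then second-order stochastic dominance.

**Corollary 5.1.** *If $Y\in[0,1]$ and Assumptions 1–3 hold, there is an estimator with*

$$\mathbb E(\widehat q(Z)-q(Z))^2\le Cn^{-\frac2{2p+1}}\log^4n.$$

*The exponent is minimax optimal.*

*Proof.* The proof of Theorem 1 never uses the zero mean. Run Algorithm 1 with $T=n$, $D_t=Y_t$ and $f_*=\widehat D_t=0$. Let $\widehat q(z)$ be the average over $t$ of the order it would place in period $t$ if shown $z$. Jensen's inequality gives the upper bound. Appendix A bounds the excess loss from below in each single period. Applying it to period $n+1$ and using (1) gives optimality. $\square$

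The same decomposition improves the uniform rate. Let $p=1$. Henzi (2023, Proposition 3.1 and Theorem 3.2) obtains $\widetilde O(n^{-1/6})$ from second-order dominance, exponential tails, and the following conditions:

- the covariate has density at least $\underline f>0$ on $[0,1]$;
- $|U(y;z)-U(y;z')|\le K|z-z'|$ for all $y,z,z'$;
- every $Q(\cdot;z)$ is $L$-Lipschitz.

**Proposition 5.2.** *Suppose these three conditions hold and $\mathbb E[|Y|\mid Z=z]\le M$ for all $z$. There is an estimator such that, for large $n$, with probability at least $1-1/n$,*

$$\sup_{y,z}|\widehat Q(y;z)-Q(y;z)|\le C'n^{-1/3}\log^{4/3}n,$$

*where $C'$ depends only on $\underline f,K,L,M$.*

*Proof.* We may assume $L\ge1$. Let $\delta=(\log n/n)^{1/3}$, and now choose $J$ so that $\delta/2<w_J\le\delta$. At level $j$, split $[0,1]$ into $\lceil1/(w_j\delta)\rceil$ equal intervals. Estimate $m_{j,k}(z)$ by averaging $\psi_{j,k}(Y_i)$ over the observations in the interval of $z$. By (4), the bias given the covariates is at most $3K\delta$.

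By Chernoff's bound, with probability at least $1-1/(2n)$, every interval at every level $j$ contains at least $\underline fnw_j\delta/4$ observations. Given the covariates, the summands are independent, lie in $[0,1]$, and have variance at most $3Lw_j$. There are polynomially many intervals, and polynomially many tents with $|k|\le n+1$. Bernstein's inequality and a union bound show that, except with probability $1/(2n)$, all their deviations are at most a constant times

$$\sqrt{\frac{w_j\log n}{nw_j\delta}}+\frac{\log n}{nw_j\delta}=\delta+\frac{\delta^2}{w_j}\le3\delta.$$

For $|y|\le n$, let $\widehat Q(y;z)$ be the sum over $j$ of the estimates of $m_{j,\lfloor y\rfloor_j}(z)$. By (3), its error is at most $C'(J+1)\delta$. Setting $\widehat Q=0$ below $-n$ and $\widehat Q=1$ above $n$ incurs error at most $M/n$. $\square$

The exponent $1/3$ cannot be improved. In the instances of Theorem 3(i), the CDF at one point equals $\rho\pm\Theta(n^{-1/3})$, and any guess of the sign errs with average probability at least $1/4$.

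## A Proof of the Lower Bound in Section 4

### A.1 Construction

Let $r_0=\min\{\rho,1-\rho\}/4$. Fix two smooth functions:

- $\Phi\ge0$, equal to 1 for $|c-\rho|\le r_0$ and to 0 for $|c-\rho|\ge2r_0$;
- $\varphi$, supported in $[-1,1]$, with $|\varphi|\le1$ and $\varphi(u)=u$ for $|u|\le1/2$.

Choose $\eta\in(0,1/2]$ such that $\eta(\|\Phi''\|_\infty+\|\varphi''\|_\infty+\|\Phi'\|_1+\|\varphi'\|_1)\le1/2$.

Divide $[0,1]^p$ into $N^p$ equal cubes and give each a sign $\sigma_B$. For $z\in B$, set

$$\chi_\sigma(z)=\sigma_B\min\{1,\,4pN\operatorname{dist}_\infty(z,\partial B)\}.$$

This function is $4pN$-Lipschitz. It equals $\sigma_B$ on a *core* that occupies a fraction $(1-\frac1{2p})^p\ge\frac12$ of $B$. With $\bar z=\frac1p\sum_iz_i$, define the demand CDF

$$G_\sigma(c;z)=G_0(c)+\eta\bar z\,\Phi'(c)+\Delta\,\chi_\sigma(z)\,\varphi'\Big(\frac{c-\rho}w\Big).$$

We use two choices of $(G_0,w,\Delta)$.

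- **Curved, for (i)–(iii).** $G_0$ is uniform on $[0,1]$, $w=r_0/(2p\sqrt N)$ and $\Delta=\eta w$.
- **Flat, for (iv).** $G_0$ has density 0 for $|c-\rho|\le r_0/2$, density 2 for $r_0/2<|c-\rho|\le r_0$, and density 1 elsewhere in $[0,1]$. Here $w=r_0$ and $\Delta=\eta r_0/(4p^2N)$.

In both cases $G_0$ has mean $1/2$, $G_0(\rho)=\rho$, and

$$w\le r_0,\qquad \Delta\le\eta w,\qquad 4pN\Delta w\le\eta/p. \tag{9}$$

**Densities.** The perturbations change the density by at most $1/2$, and leave it unchanged for $|c-\rho|\le w/2$. Hence $G_\sigma$ is a CDF with density at most $5/2$. Both perturbations of the CDF integrate to zero, so the mean remains $1/2$. In the curved case the density is at least $1/2$ on $[0,1]$. At distance $|u|\le2$ from the quantile, the CDF therefore differs from $\rho$ by at least $\min\{|u|/2,4r_0\}\ge2r_0|u|$. This is Assumption 3.

**Order.** The integrated CDF equals that of $G_0$ plus

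$$\eta\bar z\,\Phi(c)+\Delta w\,\chi_\sigma(z)\,\varphi((c-\rho)/w).$$

The first term is nondecreasing in $z$. The second vanishes unless $|c-\rho|\le w$, where $\Phi=1$. For such $c$ and $z\le z'$, the sum increases by at least $(\eta/p-4pN\Delta w)\|z'-z\|_1\ge0$. So Assumption 1 holds with $K=0$.

**Wasserstein continuity.** By (9), for all $z,z'$,

$$\int|G_\sigma(c;z)-G_\sigma(c;z')|\,dc\le\frac\eta p(\|\Phi'\|_1+\|\varphi'\|_1)\|z-z'\|_1\le\|z-z'\|_1.$$

### A.2 Reduction to Testing

We use Assouad's method. On the core of $B$ we have $G_\sigma(c;z)=G_0(c)+\sigma_B\Delta$ for $|c-\rho|\le w/2$. Call an order *wrong* if $c_t>\rho$ when $\sigma_B=1$, or if $c_t\le\rho$ when $\sigma_B=-1$. By convexity, a wrong order on the core has excess loss at least $\ell_t(\rho)-\min_c\ell_t(c)$. This equals $\Delta^2/2$ in the curved case and is at least $\Delta r_0/2$ in the flat case. Both are $\Omega(1/N)$.

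Let $\sigma$ and $\sigma'$ differ only at $B$. Observations with $z_t\notin B$ have the same law under both. For an observation with $z_t\in B$, we bound the KL divergence by the $\chi^2$ divergence.

- **Demand.** The densities differ by at most $C\Delta/w$, on a set of length at most $2w$ where both are at least $1/2$. The divergence is at most $C\Delta^2/w$. This is $O(N^{-1/2})$ in the curved case and $O(N^{-2})$ in the flat case.
- **An indicator, in the curved case.** The CDFs at the threshold $c$ differ only if $|c-\rho|\le w$. They then differ by at most $C\Delta$, and both lie in $[r_0,1-r_0]$. The divergence is at most $C\Delta^2=O(N^{-1})$.

Thus the divergence is at most $CN^{-\lambda}$, with $\lambda=\frac12,1,2$ in cases (i), (ii), (iv), respectively.

In case (iii), let $\omega_{t\tau}$ be the weights. For $t\ge2$,

$$c_t\le\rho\iff\sum_{\tau<t}\omega_{t\tau}\,\mathbb 1[D_\tau\le\rho]\ge\rho.$$

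Whether the order is wrong therefore depends on past demands only through their indicators at the fixed threshold $\rho$. We take these indicators and the features as the history, and obtain $\lambda=1$.

By the chain rule, the histories before any period $t\le T$ have divergence at most $CTN^{-p-\lambda}$. Choose $N=\lceil(2CT)^{1/(p+\lambda)}\rceil$. By Pinsker's inequality, their total variation distance is at most $1/2$. The feature $z_t$ is independent of the history. Hence, given that $z_t$ lies in the core of $B$, the probabilities of a wrong order under $\sigma$ and $\sigma'$ sum to at least $1/2$.

Average over $\sigma$ and sum over the cores. In every period the expected excess loss is $\Omega(1/N)$. Some $\sigma$ therefore has regret

$$\Omega(T/N)=\Omega\big(T^{1-\frac1{p+\lambda}}\big),$$

which gives all four claims. $\square$

## B Proofs of the Lemmas in Section 3.3

*Proof of Lemma 3.1.* Drop the subscripts. Since $\widehat m$ is the weighted average of $a$ over the updated pairs, (6) conserves the total weight. There are at most $CT^2$ pairs, so the final value of $\log W(B,a)$ is at most $C\log T$.

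Write the factor in (6) as $1+X$. Then $|X|\le1/4$, so $\log(1+X)\ge X-X^2$. Also $\mathbb E_t(Y-\widehat m)^2\le\mathbb E_tY+\widehat m\le2\beta$. Therefore

$$\mathbb E_t\log(1+X)\ge\frac{2(a-\widehat m)(\widetilde m-\widehat m)-(a-\widehat m)^2}{8\beta}=\frac{(\widehat m-\widetilde m)^2-(a-\widetilde m)^2}{8\beta}.$$

The event $\{t\in\mathcal T\}$ belongs to $\mathcal F_t$. Sum over $\mathcal T$, take expectations, and use $\beta\le3Lw_j$. $\square$

*Proof of Lemma 3.2.* The increments of $v$ sum to at most $V$. For the remaining terms, group the indices $i\ge1$ by the value of $\lfloor v(z^i)/w^2\rfloor$. There are at most $V/w^2+2$ groups. Each is an interval $\{i_0,\dots,i_1\}$, because $v$ is monotone.

Fix a group. By (2), its quantiles $q(z^i)$ are within $w\sqrt{2/\mu}$ of each other. Hence at most $H=2R+1+\sqrt{2/\mu}$ grid points $y$ occur in its sums.

Fix such a $y$, and let $i'$ be the last index of the group at which it occurs. All increments of $\Lambda(y;\cdot)$ along the chain are nonnegative. The total contribution of $y$ to the group is thus at most

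$$\Lambda(y;z^{i'})-\Lambda(y;z^{i_0-1})\le v(z^{i_1})+\tfrac L2R^2w^2-v(z^{i_0-1}).$$

Here we used (1), the bound $|y-q(z^{i'})|\le Rw$, and $\Lambda\ge v$. The differences of $v$ telescope over the groups. The whole sum is therefore at most $V+H\big(V+\frac12(V+2)LR^2\big)$. $\square$

*Proof of Lemma 3.3.* Write $w=w_j$ and $\gamma=\gamma_j$.

(a) Since $\gamma(B)<1$, we have $v(B^+)-v(B^-)<w^2$. By (2), $|q(z)-q(B^+)|\le w\sqrt{2/\mu}$ on $B$. A tent near some point of $B$ thus has $|k-q(B^+)|\le(R-3)w$, and there are at most $2R$ such tents.

For such a tent, the points $y\in\{k,k-w,k-2w,k-3w\}$ all occur in $\Gamma_w(B^-,B^+)$. By monotonicity, for these $y$ and all $z\in B$,

$$0\le\Lambda(y;B^+)-\Lambda(y;z)\le w^2\gamma(B).$$

Apply (4) to each ramp of the tent. The terms involving $\kappa$ cancel, so the mean of each ramp changes by at most $w\gamma(B)$ between $z$ and $B^+$. This proves (a).

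(b) Start from $[0,1]^p$, and split a cube into its $2^p$ children whenever $T|B|w\gamma(B)^2>1$. A split cube of side $s$ has $s^p>1/(Tw)\ge1/T$. So the process stops, all leaves belong to $\mathcal D$, and only $O(\log T)$ side lengths occur. Let $\mathcal P_j$ be the set of leaves.

The cubes of side $s$ form at most $ps^{1-p}$ diagonals, along which the highest corner of one cube is the lowest corner of the next. Applying Lemma 3.2 to each diagonal gives $\sum_B\gamma(B)\le Cs^{1-p}w^{-2}$. A split cube has $\gamma(B)>(Ts^pw)^{-1/2}$. The number $n_s$ of split cubes of side $s$ therefore satisfies

$$n_s\le\min\big\{s^{-p},\ Cs^{1-p/2}w^{-3/2}T^{1/2}\big\}.$$

If $p=1$, take the geometric mean of the two bounds with weights $\frac13$ and $\frac23$. This gives $wn_s\le CT^{1/3}$.

If $p\ge2$, use the second bound with $s>(Tw)^{-1/p}$ and $w\ge\frac12T^{-1/(2p+1)}$. This gives

$$wn_s\le CT^{1-1/p}w^{-1/p}\le CT^{\frac{2p-1}{2p+1}}.$$

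The claim follows from $|\mathcal P_j|\le1+2^p\sum_sn_s$. $\square$

## C Proof of Theorem 2

Let $B_t$ be the cube containing $z_t$. Put $q_B=q(B^+)$ and $\nu(B)=v(B^+)-v(B^-)$. Telescoping along the at most $pN^{p-1}$ diagonals gives

$$\mathbb E\sum_t\nu(B_t)\le p\bar fV\,T/N. \tag{10}$$

Let $F_t(y)=\Lambda(y+\widehat D_t-f_*(x_t);z_t)-v(z_t)$. Projecting the order onto $[0,1]$ cannot increase the loss, so the excess loss is at most $F_t(y_t)$. Since $D_t\in(0,1)$ almost surely, $\mathbb E_tg_t=F_t'(y_t)$. On the $n$-th visit to $B$, the updated value $y_t^+$ satisfies the usual gradient inequality

$$g_t(y_t-q_B)\le\frac{(y_t-q_B)^2-(y_t^+-q_B)^2}{2\eta_n}+\frac{\eta_n}2. \tag{11}$$

(a) For $z\in B$, monotonicity gives $\Lambda(q_B;z)-v(z)\le\nu(B)$. A nonnegative function $F$ on $\mathbb R$ with $L$-Lipschitz derivative satisfies $|F'|\le\sqrt{2LF}$, and hence $F(y+\xi)\le2F(y)+L\xi^2$. It follows that

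$$F_t(q_{B_t})\le2\nu(B_t)+L\xi_t^2.$$

Summing (11) over the $n_B$ visits to $B$ gives at most $3\sqrt{n_B}$. Convexity, Cauchy–Schwarz and (10) now give

$$\mathsf{Reg}\le3\sqrt{N^pT}+CT/N+L\alpha.$$

The choice of $N$ proves (a).

(b) With $\eta_n=2/(\mu n)$, summing (11) gives

$$\mathbb E\sum_t\Big[F_t'(y_t)(y_t-q_{B_t})-\frac\mu4(y_t-q_{B_t})^2\Big]\le\frac{N^p(1+\log T)}\mu.$$

Let $y_t^*=c_t^*-\widehat D_t\in[-1,1]$, $u_t=y_t-y_t^*$ and $b_t=y_t^*-q_{B_t}$. By Assumptions 2 and 3, the bracket is at least

$$\mu u_t^2-L|u_t||b_t|-\tfrac\mu2(u_t^2+b_t^2)\ge\tfrac\mu4u_t^2-Cb_t^2.$$

By (2), $b_t^2\le2\xi_t^2+4\nu(B_t)/\mu$. Since $F_t(y_t)\le Lu_t^2/2$, inequality (10) yields

$$\mathsf{Reg}\le C\big(N^p\log T+T/N+\alpha\big).$$

The choice of $N$ proves (b). $\square$
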